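# A $(\sqrt3+\varepsilon)$-approximation algorithm for the interval data minmax regret spanning tree problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minmax regret minimum spanning tree problem on an undirected network whose edge lengths vary independently in given intervals. The problem is NP-hard, and the best published approximation ratio for it is 2, attained by the midpoint scenario. For every fixed $\varepsilon>0$ we give a deterministic polynomial-time algorithm with ratio $\sqrt3+\varepsilon$. It applies to every connected graph and to arbitrary nonnegative integer bounds written in binary. The degree of the polynomial depends on $\varepsilon$. The algorithm is a local search whose progress is measured by determinants of lattices of cuts.

*Keywords:* Minmax regret optimization; Spanning tree; Approximation algorithm; Local search

## 1. Introduction

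In an interval data minmax regret problem, a solution must be chosen while each cost is known only to lie in an interval. Its regret in a scenario is the excess of its cost over the optimum of that scenario, and the largest possible regret is to be minimized. Background can be found in the book [15] and the survey [1].

This paper concerns spanning trees. Averbakh and Lebedev [4, Theorem 1] proved that the problem is NP-hard even if every interval is $[0,1]$; see also Aron and Van Hentenryck [2]. That special case is the central tree problem [6]. Lee, Tsai and Wang [16] showed that it is hard to approximate within $1153/1152$, and Kasperski and Zieliński [13] recently raised this bound to $1.00256937$. Thus, unless P = NP, the question left by the theorem of [4] is which constant ratio can be achieved.

Kasperski and Zieliński [12] proved in 2006 that an optimal solution for the midpoints of the intervals has at most twice the optimal regret. Chassein and Goerigk [7] obtained sharper, instance-dependent bounds for the same solution. Local search has been used to control regret when the underlying problem is itself NP-hard [9,14]. To our knowledge, no ratio below 2 has been published for spanning trees of general graphs.

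We prove the following.

(1) For every fixed $\varepsilon>0$, the interval data minmax regret spanning tree problem can be approximated within $\sqrt3+\varepsilon$ in deterministic polynomial time. There is no restriction on the graph or on the relative sizes of the intervals.

(2) In particular, the ratio $7/4$ is achievable in polynomial time, both for this problem and for the central tree problem.

These results lower the upper bound on the approximation threshold. They do not change the lower bound of [13]. The exponent of the running time is $2^{O(\varepsilon^{-4})}$, so the algorithm is of theoretical interest.

The proof starts from the fact that a tree of small regret contains many cuts of certain threshold graphs. We reward short cuts by a logarithm of a Gram determinant. Removing an edge then costs at most its effective resistance, and a sum of effective resistances is bounded by a rank that already appears in the regret. On the other hand, an optimal tree can be divided into pieces, each simple enough to be searched for, that together bring a large reward.

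The overall plan follows the work of Traub and Zenklusen [18,19] on tree augmentation: a potential-guided local search over "thin" sets, supported by a dynamic program and a decomposition theorem. The relations between determinants, spanning trees and resistances are classical [17], and lattices of cuts were studied in [5]. We also use randomly shifted nested grids, as in [3]. The potential, the decomposition and the regret analysis required here are developed below.

## 2. Preliminaries

Let $G=(V,E)$ be a connected undirected graph with $n\ge2$ nodes and $m$ edges; parallel edges are allowed. Each edge $e$ has integer bounds $0\le c_e^-\le c_e^+$, and we put $w_e=c_e^+-c_e^-$. A *scenario* is a real vector $s$ with $c^-\le s\le c^+$. For a vector $f$ and $D\subseteq E$, write $f(D)=\sum_{e\in D}f_e$. Let $A$ be the set of spanning trees, and let $F_s^*=\min_{Y\in A}s(Y)$. We keep the name given to the problem in [4].

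**Problem ROB.TREE.** Find $X\in A$ minimizing $Z(X)=\max_s\,(s(X)-F_s^*)$.

Throughout, $X^*$ is an optimal tree and $Z^*=Z(X^*)$. We use the following result of [12]: a minimum spanning tree $X_0$ for the scenario $(c^-+c^+)/2$ satisfies $Z(X_0)\le2Z^*$.

For $D\subseteq E$, let $s_D$ equal $c^+$ on $D$ and $c^-$ elsewhere. For $X,Y\in A$, the difference $s(X)-s(Y)$ is largest at $s=s_X$. Hence $Z(X)=c^+(X)-F^*_{s_X}$, and

$$Z(X)\ \ge\ c^+(X)-c^+(Y)+w(Y\setminus X)\ =\ c^-(X)-c^-(Y)+w(X\setminus Y).\tag{1}$$

Adding (1) for $(X,X^*)$ and for $(X^*,X)$ gives

$$w(X\setminus X^*)+w(X^*\setminus X)\le 2Z(X).\tag{2}$$

The *rank* of an edge set in a graph is the size of a largest forest contained in it. Its *nullity* is its cardinality minus its rank. For $t\ge0$, put

$$E_t=\{e: c_e^-\le t<c_e^+\},\qquad U_t=\{e:c_e^+\le t\}.$$

For $D\subseteq E$, let $K_t(D)$ be obtained from $(V,U_t\cup E_t)$ by contracting $U_t\cup(E_t\setminus D)$. Its nodes are the components formed by the edges of length at most $t$ under $s_D$. Its edge set is $D\cap E_t$, and it may have loops. Let $\kappa_t(D)$ and $z_t(D)$ be its rank and nullity. All integrals are over $[0,\infty)$.

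**Observation 1.** *For every $X\in A$,*

$$Z(X)=c^+(X)-F^*_{c^-}-\int\kappa_t(X)\,dt,\qquad \int z_t(X)\,dt\le Z(X).$$

Indeed, let $n_t(s)$ be the number of components of $(V,\{e:s_e\le t\})$. Kruskal's algorithm gives the standard formula (see, e.g., [8])

$$F_s^*=\int(n_t(s)-1)\,dt.\tag{3}$$

The identity follows because $\kappa_t(X)=n_t(s_X)-n_t(c^-)$. Consequently,

$$\int z_t(X)\,dt=w(X)-\int\kappa_t(X)\,dt=Z(X)-\bigl(c^-(X)-F^*_{c^-}\bigr)\le Z(X).$$

When all intervals are $[0,1]$, the identity reduces to Statement 3 of [4].

Orient the edges arbitrarily. Let $W_t(D)\subseteq\mathbb R^{E_t}$ be the *cut space* of $K_t(D)$. It consists of the vectors whose entry on each edge $(a,b)\in E_t$ is $f(b)-f(a)$, for some $f:V\to\mathbb R$ that is constant on each node of $K_t(D)$. Write $W_t=W_t(E)$. Then $W_t(D)$ is the set of vectors of $W_t$ that vanish outside $D$, and it has dimension $\kappa_t(D)$.

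Given $X\in A$ and $e\in E_t$, let $R_t(e)\in[0,1]$ be the squared length of the orthogonal projection of the unit vector $\mathbf 1_e$ onto $W_t(X)$. For $e\in X\cap E_t$ this is the effective resistance of $e$ in $K_t(X)$. Put $R_t(e)=0$ for $e\notin E_t$.

**Observation 2.** *If $M\subseteq X\cap E_t$, then $\sum_{e\in M}R_t(e)$ is at most the rank of $M$ in $K_t(X)$. Equality holds for $M=X\cap E_t$.*

Indeed, the sum is the trace of a principal submatrix of the projection matrix. This submatrix has eigenvalues in $[0,1]$. Its rank is the dimension of the restriction of $W_t(X)$ to $M$, which is the rank of $M$. For $M=X\cap E_t$, the sum is the trace of the whole projection.

## 3. The approximation algorithm

Our main result is the following.

**Theorem 1.** *For every fixed $\varepsilon>0$, there is a deterministic algorithm that, given any instance of Problem ROB.TREE, finds a spanning tree $X$ with $Z(X)\le(\sqrt3+\varepsilon)Z^*$ in time polynomial in the length of the input.*

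**Corollary.** *Problem ROB.TREE, and hence the central tree problem, has a deterministic polynomial-time $7/4$-approximation algorithm.*

The proof uses the constants

$$\gamma=2-\sqrt3,\qquad \mu=\frac1{\sqrt3},\qquad \theta=1-\mu,\qquad \eta=\frac{\gamma}{2\sqrt3}=\mu-\frac12 .$$

They satisfy

$$\gamma+4\eta=\mu,\qquad \theta+2\eta=\mu,\qquad 1+\mu+2\eta=\sqrt3,\qquad \theta<0.43<6\eta.\tag{4}$$

Assume $\varepsilon\le1$ and put $\delta=1/\lceil60/\varepsilon\rceil$. Let $k=k(\delta^2)$ be the constant supplied by Lemma 4 in Section 4. A set $Q\subseteq E$ is *thin* if $|Q\cap E_t|\le k$ for all $t$. Its total size need not be bounded.

For a list $\mathcal V$ of $j$ linearly independent integer vectors with Gram matrix $\Gamma$, define

$$\psi(\mathcal V)=\gamma\bigl(j-\ln\det(\gamma\Gamma)\bigr),\qquad \psi(\emptyset)=0 .$$

Let $X\in A$ be the current tree. Define

$$q_e=\min\Bigl\{w_e,\ \delta w_e+\int R_t(e)\,dt\Bigr\}\quad(e\in X),\qquad q_e=0\quad(e\notin X),$$

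$$p=w-q,\qquad \lambda=c^++\mu c^-,\qquad \omega=\lambda-q=(1+\mu)c^-+p .$$

An edge is *free* if $p_e=0$, and $P$ denotes the set of free edges. Since $w_e>0$ on $E_t$, we have $P\cap E_t\subseteq X$.

A list of vectors of $W_t$ is *admissible for $Q$* if

(a) each vector has entries in $\{0,1,-1\}$ and at most 11 nonzero entries, all on edges of $Q\cup P$;

(b) the restrictions of the vectors to $E_t\setminus X$ are linearly independent.

Let $g_t(Q)$ be the largest value of $\psi$ on such a list, and put

$$\operatorname{Val}(Q)=\int g_t(Q)\,dt+\omega(X)-\min_{T\in A}\bigl(\omega(T)+p(Q\setminus T)\bigr).\tag{5}$$

Let $s^Q$ be the scenario equal to $c_e^-$ on $Q$ and to $c_e^-+p_e/(1+\mu)$ elsewhere. Then

$$\omega(T)+p(Q\setminus T)=p(Q)+(1+\mu)s^Q(T).\tag{6}$$

Thus the minimum in (5) is attained by a minimum spanning tree $T_Q$ for $s^Q$. Each iteration of the algorithm addresses the following auxiliary problem.

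**Problem MOVE.** Given $X\in A$, maximize $\operatorname{Val}(Q)$ over thin sets $Q$.

**Lemma 1.** *For fixed $\varepsilon$, given $X\in A$ and a rational $\Delta>0$, one can in polynomial time either find a thin $Q$ with $\operatorname{Val}(Q)\ge\Delta$, or conclude that $\operatorname{Val}(Q)\le2\Delta$ for all thin $Q$.*

The algorithm is as follows.

*Step 1.* Compute a midpoint tree $X_0$. If $Z(X_0)=0$, return it. Otherwise set $X=X_0$ and $\Delta=\delta Z(X_0)/n$.

*Step 2.* Apply Lemma 1 to $X$. If it produces a set $Q$, replace $X$ by $T_Q$ and repeat Step 2. Otherwise return $X$.

**Lemma 2.** *The tree is replaced at most $n(n+2)/\delta$ times.*

**Lemma 3.** *If $X\in A$ and $\operatorname{Val}(Q)\le2\Delta$ for all thin $Q$, then*

$$Z(X)\le\sqrt3\,Z^*+10\delta Z(X)+4n\Delta .$$

These lemmas imply Theorem 1. By Lemmas 1 and 2, the running time is polynomial. For a tree returned in Step 2, we have $4n\Delta=4\delta Z(X_0)\le8\delta Z(X)$. Lemma 3 therefore gives

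$$Z(X)\le\frac{\sqrt3}{1-18\delta}\,Z^*\le(\sqrt3+\varepsilon)Z^*.$$

The corollary is the case $\varepsilon=1/60$. We prove Lemmas 1 and 2 now, and Lemma 3 in Section 5.

**Proof of Lemma 1.** The graphs $K_t(X)$ change only at bounds of intervals. Hence $p$ and $q$ are rational vectors computable in polynomial time. By (3), (5) and (6), $\operatorname{Val}(Q)-\omega(X)$ is the integral of

$$g_t(Q)-\sum_{e\in Q\cap E_t}\frac{p_e}{w_e}-(1+\mu)\bigl(n_t(s^Q)-1\bigr).\tag{7}$$

Since $c^-\le s^Q\le c^+$, expression (7) depends on $Q$ only through $Q\cap E_t$. It vanishes for $t\ge\max_ec_e^+$. The numbers $c_e^-$, $c_e^-+p_e/(1+\mu)$ and $c_e^+$ divide the remaining range into at most $3m$ half-open intervals. On each of them, $E_t$ is constant, and so is (7) for a fixed $Q$.

If $|Q\cap E_t|\le k$, an admissible list has at most $k$ members, by (b) and $P\cap E_t\subseteq X$. Thus all admissible lists can be enumerated among $m^{O(k)}$ candidates.

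Build a layered network with one layer for each of the above intervals. The nodes of a layer are the subsets of $E_t$ of size at most $k$, weighted by the integral of (7) over the interval. Join two nodes in consecutive layers if they agree on the edges common to the two sets $E_t$. Each edge belongs to $E_t$ in consecutive layers. Therefore paths through all layers correspond to thin sets, apart from edges with $w_e=0$, which do not affect $\operatorname{Val}$. Problem MOVE is thus a longest path problem in an acyclic network of size $m^{O(k)}$.

The breakpoints and the lengths $s^Q_e$ lie in $\mathbb Q(\sqrt3)$ and can be compared exactly. The node weights also involve logarithms. Approximate them by rationals so that $\operatorname{Val}$ is estimated within $\Delta/2$ on every path; polynomially many bits suffice. If the largest estimate is at least $3\Delta/2$, output the corresponding set. Otherwise every thin set has value at most $2\Delta$. □

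**Proof of Lemma 2.** For a lattice $\Lambda\subseteq\mathbb Z^{E_t}$, let $\psi(\Lambda)$ be the value of $\psi$ on a basis. The Gram determinant is a positive integer independent of the basis. Hence

$$\psi(\Lambda)\le\gamma_0\operatorname{rank}\Lambda,\qquad\text{where }\gamma_0=\gamma(1-\ln\gamma)\in(0.62,\,0.63).\tag{8}$$

**Observation 3.** *Let $\Lambda'=\{v\in\Lambda:v_e=0\}$, and let $y$ be the projection of $\mathbf 1_e$ onto the span of $\Lambda$. Then $\psi(\Lambda')\ge\psi(\Lambda)-\|y\|^2$.*

Indeed, suppose $\Lambda'\ne\Lambda$. A basis of $\Lambda'$ extends to a basis of $\Lambda$ by one vector $v$, whose entry $v_e$ is a nonzero integer. The squared distance from $v$ to the span of $\Lambda'$ is $v_e^2/\|y\|^2\ge1/\|y\|^2$, and it equals the ratio of the two Gram determinants. Using $1+\ln x\le x$, we obtain

$$\psi(\Lambda)-\psi(\Lambda')\le\gamma\bigl(1+\ln(\|y\|^2/\gamma)\bigr)\le\|y\|^2 .$$

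**Observation 4.** *If a list $\mathcal V$ of integer vectors is linearly independent modulo the span of $\Lambda$, then adjoining it to $\Lambda$ changes $\psi$ by at least $\psi(\mathcal V)$.*

This follows from Fischer's inequality [11]: the determinant of a positive definite block matrix is at most the product of the determinants of its diagonal blocks.

For the analysis only, we maintain lattices $\Lambda_t\subseteq W_t(X)\cap\mathbb Z^{E_t}$, constant between consecutive bounds of intervals, and the potential

$$\Phi=\lambda(X)-\int\psi(\Lambda_t)\,dt .$$

The initial lattice $\Lambda_t^0$ is generated by the unit vectors of the bridges of $K_t(X_0)$. When $X$ is replaced by $T=T_Q$, modify each $\Lambda_t$ in three stages.

1. For each $e\in E_t\cap(X\setminus T)$ outside $Q\cup P$, impose $v_e=0$. The lattice stays inside $W_t(X)$, so by Observation 3 this decreases $\psi$ by at most $R_t(e)$.
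2. Adjoin an admissible list attaining $g_t(Q)$. By (b) and Observation 4, $\psi$ increases by at least $g_t(Q)$.
3. For each $e\in E_t\cap(Q\cup P)$ outside $T$, impose $v_e=0$. This decreases $\psi$ by at most 1.

The resulting lattice lies in $W_t$ and vanishes outside $T$, as required. After integration, an edge in stage 1 costs at most $q_e$, and an edge in stage 3 costs at most $w_e=q_e+p_e$. Since $q$ vanishes outside $X$ and $p$ vanishes on $P$, the total cost is at most $q(X\setminus T)+p(Q\setminus T)$. Also,

$$\lambda(X)-\lambda(T)=\omega(X)-\omega(T)+q(X\setminus T).$$

Thus $\Phi$ decreases by at least $\operatorname{Val}(Q)\ge\Delta$.

It remains to bound the total decrease. The graph $K_t(X_0)$ has fewer than $n$ edges, and all of them are bridges if $z_t(X_0)=0$. So at most $nz_t(X_0)$ of its edges are not bridges. Since $\operatorname{rank}\Lambda_t\le|X\cap E_t|$, and (8) is an equality for $\Lambda_t^0$, we have after every iteration

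$$\psi(\Lambda_t)-\psi(\Lambda_t^0)\le|(X\setminus X_0)\cap E_t|+nz_t(X_0).$$

The integral of the right-hand side is at most $w(X\setminus X_0)+nZ(X_0)$. The two forms of (1), applied to $(X_0,X)$, give

$$\lambda(X)-\lambda(X_0)\ge w(X\setminus X_0)-(1+\mu)Z(X_0).$$

Hence $\Phi$ never falls more than $(n+2)Z(X_0)$ below its initial value. Dividing by $\Delta$ proves the lemma. □

## 4. Coloring intervals placed on a tree

The next lemma will divide an optimal solution into thin sets. Consider finitely many *items* placed at nodes of a finite tree $\mathcal T$. Item $i$ has a bounded half-open interval $I_i$ of length $|I_i|$, possibly empty. It is *active* at $t$ if $t\in I_i$.

**Lemma 4.** *For every $\beta\in(0,1)$ there is an integer $k(\beta)=2^{O(\beta^{-2})}$ with the following property. For any such tree and items, one can color the items and choose node sets $B_t$, piecewise constant in $t$, so that*

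(i) *at each $t$, at most $k(\beta)$ active items have any given color;*

(ii) *at each $t$, the active items in any one component of $\mathcal T-B_t$ have the same color;*

(iii) $\int|B_t|\,dt\le\beta\sum_i|I_i|$.

**Proof.** Items with empty intervals can be ignored. By expanding nodes into paths, we may assume that each node holds at most one item, and that $\mathcal T$ is rooted with at most two children per node. Contracting these paths afterwards, and replacing $B_t$ by its image, preserves (i)–(iii). Put

$$b=\lceil64/\beta^2\rceil,\qquad L=2^{b+1}b,\qquad k(\beta)=L^2 .$$

We first treat items that arrive one at a time and never leave.

**Statement 1.** For each of the $b$ values $\tau\in\{2b,4b,\dots,2^bb\}$ there is a rule that colors each item on arrival, using only the sequence seen so far, with the following properties. On any sequence of $\ell$ items, each color is used at most $L^2$ times. There are also node sets $B(\tau)$, of average size at most $8\ell/b$ over $\tau$, such that the items of the sequence in any one component of $\mathcal T-B(\tau)$ have the same color.

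To prove this, maintain a partition of $\mathcal T$ into subtrees, called *cells*. Initially the whole tree is one cell, which is regarded as its own parent. The colors are the names of cells.

Suppose that an item arrives in a current cell $C$, which then holds $j$ items, counting those that arrived before $C$ was created. Give the item the color $C$ if $j>\tau$, and the color of the parent of $C$ otherwise.

If $j=L$, split $C$ as follows. As long as possible, detach a minimal subtree that consists of a node and all its remaining descendants in $C$ and holds at least $b$ items. The detached subtrees and the remainder, if any, become cells with parent $C$. Each holds fewer than $2b$ items, and at most $L/b$ edges are cut. The cells do not depend on $\tau$.

A color $C$ is used at most $L$ times while $C$ is current, and at most $\tau\le L/2$ times in each of its at most $L+1$ children. The total is at most $L^2$.

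A cell receives at least $L-2b\ge L/2$ new items before it is split. Thus there are at most $2\ell/L$ splits and at most $2\ell/b$ cut edges. Let $n_C$ be the number of items in $C$ when it is split, or at the end if it is never split. Summing over all cells ever created, we get $\sum_Cn_C\le3\ell$.

Call an item *exceptional* if it is among the first $\tau$ items of some cell $C$ with $n_C>\tau$. The values of $\tau$ below $n_C$ sum to at most $2n_C$. Hence the average number of exceptional items is at most $6\ell/b$.

In a final cell $C$, all nonexceptional items have the same color. This is clear if no split occurs. Otherwise there are two cases.

- If $n_C>\tau$, these items come after the first $\tau\ge2b$ items of $C$. They therefore arrived while $C$ was current and received the color $C$.
- If $n_C\le\tau$, the items that arrived while $C$ was current received the color of its parent $C'$. An earlier nonexceptional item is not among the first $\tau$ items of $C'$, because $n_{C'}=L>\tau$. So it also received the color $C'$.

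Let $B(\tau)$ consist of the nodes of the exceptional items and one end of each cut edge. This proves Statement 1.

We return to intervals. Let $h_i$ be the integer power of two with $2|I_i|/\beta\le h_i<4|I_i|/\beta$. Choose $x$ uniformly in $[0,\max_ih_i)$, and choose $\tau$ uniformly and independently. If $I_i$ is contained in an interval $[x+jh_i,\,x+(j+1)h_i)$ with $j\in\mathbb Z$, call that interval the *window* of $i$. Otherwise *discard* $i$; this happens with probability at most $\beta/2$. Any two windows are nested or disjoint.

Order the undiscarded items by nonincreasing $h_i$, breaking ties in a fixed way. Let $\sigma_t$ be the subsequence of items whose windows contain $t$. The part of $\sigma_t$ preceding an item $i$ is the same for every $t$ in the window of $i$. Therefore, applying the rule of Statement 1 to all sequences $\sigma_t$ gives each undiscarded item a well-defined color. Give each discarded item a color of its own.

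Let $B_t$ consist of the set $B(\tau)$ for $\sigma_t$ and the nodes of the discarded items active at $t$. Then (i) and (ii) hold, and the expectation of $\int|B_t|\,dt$ is at most

$$\frac8b\sum_ih_i+\frac\beta2\sum_i|I_i|\le\beta\sum_i|I_i| .$$

Some choice of $x$ and $\tau$ satisfies (iii). □

**Remark.** The algorithm uses only the number $k(\beta)$. It never constructs the coloring, so it makes no random choices.

## 5. The regret of a locally optimal tree

In this section we prove Lemma 3. Fix $X$ as in that lemma, and write $Z=Z(X)$.

Let $Y$ be a minimum spanning tree for the scenario $s_{X\cap X^*}$. Obtain $\mathcal T$ from $Y$ by subdividing each edge with a midpoint. Place the following items on $\mathcal T$, where every item of an edge $e$ has the interval $[c_e^-,c_e^+)$.

- An edge of $X^*\setminus X$ has one item. It is placed at the midpoint if the edge belongs to $Y$, and at an arbitrarily chosen end otherwise.
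- A nonfree edge of $X\cap X^*$ has two items, one at each end.

A nonfree edge $e\in X$ satisfies $\delta w_e<w_e-\int R_t(e)\,dt$. The right-hand side is nonnegative for every $e\in X$. By Observations 1 and 2, its sum over $X$ is $\int z_t(X)\,dt\le Z$. Hence $w(X\setminus P)\le Z/\delta$. Together with (2), this bounds the total length of the items by $2Z+2Z/\delta\le4Z/\delta$.

Apply Lemma 4 with $\beta=\delta^2$. Then

$$\int|B_t|\,dt\le4\delta Z.\tag{9}$$

Let $Q_i\subseteq X^*$ be the set of edges with an item of color $i$. There are at most $2n$ such sets, all of them are thin, and every edge of $X^*\setminus X$ belongs to exactly one.

Put $N_t=(X^*\setminus X)\cap E_t$, and let $\nu_t$ be the nullity of $N_t$ in $K_t(X^*)$. Lemma 3 will follow from two statements.

**Statement 2.** There are spanning trees $T_i\supseteq Q_i$ with

$$\sum_i\bigl(\omega(X)-\omega(T_i)\bigr)\ge\omega(X)-\omega(X^*).$$

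**Statement 3.** For every $t$,

$$\sum_ig_t(Q_i)\ge\theta|N_t|-\nu_t-2\eta z_t(X^*)-2|B_t| .$$

We first derive the lemma. Let $\rho_t$ be the rank of $(X\setminus X^*)\cap E_t$ in $K_t(X)$. Contracting this set in $K_t(X)$ gives $K_t(X\cap X^*)$, and so does contracting $N_t$ in $K_t(X^*)$. Thus

$$\kappa_t(X)-\rho_t=\kappa_t(X^*)-|N_t|+\nu_t .$$

By Observation 1,

$$Z-Z^*=c^+(X)-c^+(X^*)+w(X^*\setminus X)-\int(\nu_t+\rho_t)\,dt.\tag{10}$$

Observation 2 and (2) give $q(X\setminus X^*)\le\int\rho_t\,dt+2\delta Z$. Inequality (1) for $(X^*,X)$ gives $c^-(X)-c^-(X^*)\ge w(X^*\setminus X)-Z^*$. Since $\omega=c^++\mu c^--q$, it follows that

$$\omega(X)-\omega(X^*)\ge c^+(X)-c^+(X^*)+\mu w(X^*\setminus X)-\mu Z^*-\int\rho_t\,dt-2\delta Z.\tag{11}$$

Integrating Statement 3, and using Observation 1 and (9), we get

$$\sum_i\int g_t(Q_i)\,dt\ge\theta w(X^*\setminus X)-\int\nu_t\,dt-2\eta Z^*-8\delta Z.\tag{12}$$

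By (5) and Statement 2, $\sum_i\operatorname{Val}(Q_i)$ is at least the sum of the left-hand sides of (11) and (12). Using $\mu+\theta=1$ and (10), we conclude that

$$4n\Delta\ \ge\ \sum_i\operatorname{Val}(Q_i)\ \ge\ Z-(1+\mu+2\eta)Z^*-10\delta Z .$$

By (4), this is the inequality of Lemma 3.

**Proof of Statement 2.** This is a weighted consequence of the multiple exchange property of bases [10]; we give a direct argument. For $D\subseteq X^*\setminus X$, start from the forest $(X\cap X^*)\cup D$. Scan $X\setminus X^*$ in nondecreasing order of $\omega$, adding each edge that creates no cycle. The result is a spanning tree $T(D)$, and exactly $|D|$ edges are rejected.

Let $r$ denote rank in $G$, and put

$$X_{\le a}=(X\cap X^*)\cup\{e\in X\setminus X^*:\omega_e\le a\}.$$

The number of rejected edges with $\omega_e\le a$ is the nullity of $X_{\le a}\cup D$. So the number with $\omega_e>a$ is $r(X_{\le a}\cup D)-r(X_{\le a})$. Since $\omega\ge0$,

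$$\omega(X\setminus T(D))=\int\bigl(r(X_{\le a}\cup D)-r(X_{\le a})\bigr)\,da .$$

By submodularity of rank, this is subadditive in $D$. Take $T_i=T(Q_i\setminus X)$, which contains $Q_i$. The sets $Q_i\setminus X$ partition $X^*\setminus X$, and $T(X^*\setminus X)=X^*$. Hence

$$\sum_i\omega(X\setminus T_i)\ge\omega(X\setminus X^*),\qquad \sum_i\omega(T_i\setminus X)=\omega(X^*\setminus X).$$

Subtracting proves the statement. □

For Statement 3 we need three inequalities for the function $\varphi(a)=\gamma(1-\ln(\gamma a))$.

**Observation 5.** *For every $a>0$,*

$$\varphi(a)\ge\mu-\eta a-\eta/a,\tag{13}$$

$$\varphi(a)\ge\mu-\eta a-\eta/3,\tag{14}$$

$$\varphi(a)\ge\mu-\eta a\qquad\text{if }a\le2.\tag{15}$$

Indeed, $\varphi(e^x)+2\eta\cosh x$ is convex in $x$. Its minimum occurs where $\sinh x=\gamma/(2\eta)=\sqrt3$. There $\cosh x=2$ and $e^x=1/\gamma$, so the minimum is $\gamma+4\eta=\mu$. This proves (13).

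The function $\varphi(a)+\eta a$ decreases up to $a=2\sqrt3$ and increases afterwards. By (13), its minimum is at least $\mu-\eta/(2\sqrt3)$, which proves (14). Finally, $\varphi(2)>0.43>\theta=\mu-2\eta$, and monotonicity gives (15).

**Proof of Statement 3.** Fix $t$ and write $K=K_t(X^*)$. Call the nodes of $K$, viewed as subsets of $V$, *parts*.

*Good and bad parts.* Let $Y_t$ consist of the edges of $Y$ of length at most $t$ under $s_{X\cap X^*}$. Since $Y$ is a minimum spanning tree, $Y_t$ is a maximal forest of

$$\bigl(V,\ U_t\cup(E_t\setminus X^*)\cup N_t\bigr).$$

Let $n'$ be the number of components of this graph. Call the components of $(V,Y_t\setminus N_t)$ *segments*. Every part is a union of segments. There are $n'+|N_t\cap Y|$ segments and $n'+|N_t|-\nu_t$ parts. Therefore at most $\nu_t-|N_t\setminus Y|$ parts contain more than one segment.

For a segment $S$, let $\widehat S$ be the subtree of $\mathcal T$ formed by $S$ and the midpoints of all edges of $Y_t$ incident with $S$. A node of $\mathcal T$ belongs to at most two such subtrees. Call a part $S$ *good* if

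- $S$ is a single segment;
- for every $e\in N_t\setminus Y$, the end of $e$ that was not chosen for its item lies outside $S$;
- $\widehat S$ contains no node of $B_t$.

The other parts are *bad*. There are at most $\nu_t+2|B_t|$ of them.

If $S$ is good, every nonfree edge of $K$ incident with $S$ has an active item in $\widehat S$. By Lemma 4(ii), these items have a common color $i(S)$. Thus all edges of $K$ incident with $S$ belong to $Q_{i(S)}\cup P$. An edge of $N_t$ is nonfree and has only one item, so two good parts joined by such an edge have the same color.

*The admissible lists.* Delete all loops and bridges from $K$. Call the result $K^\circ$, and let $d_S$ be the degree of $S$ in $K^\circ$. No degree equals 1. Let $J$ be the graph formed by the edges of $N_t$ in $K^\circ$ and their ends. Counting the edges and nonisolated nodes of $K^\circ$, we obtain

$$\sum_{S\in J}(d_S-2)\le\sum_{S:\,d_S>0}(d_S-2)\le2z_t(X^*).\tag{16}$$

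Let $j$ be the number of bridges of $K$ in $N_t$. In each component of $J$, choose a spanning tree and root it at a part with the largest $d_S$. The number of nonroot parts is the rank of $J$, which is $|N_t|-\nu_t-j$.

*Select* the nonroot parts of $J$ that are good and have $d_S\le11$. For a selected $S$, let $v_S$ be the signed incidence vector of the edges of $K^\circ$ at $S$. It belongs to $W_t$, since both the cut vector of $S$ in $K$ and the unit vectors of the bridges of $K$ do.

Let $\mathcal V_i$ consist of the vectors $v_S$ with $S$ selected and $i(S)=i$, together with the unit vectors of the bridges of $K$ in $N_t\cap Q_i$. This list satisfies (a) for $Q_i$. On the edges of $J$, the vectors $v_S$ are rows of the incidence matrix of $J$, with at least one row omitted from each component. They are therefore independent on these edges. The unit vectors occupy other coordinates of $N_t$, on which all $v_S$ vanish. Hence (b) holds, and $g_t(Q_i)\ge\psi(\mathcal V_i)$.

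*The determinants.* Each unit vector in $\mathcal V_i$ is orthogonal to the rest of the list and contributes $\gamma_0>\theta$ to $\psi(\mathcal V_i)$.

The Gram matrix of the remaining vectors is positive definite. Its diagonal entries are the $d_S$, and its $(S,S')$ entry is minus the number of edges of $K^\circ$ between $S$ and $S'$. Perform Gaussian elimination on this matrix, taking children before parents, and let $a_S>0$ be the pivot of $S$. The determinant is the product of the pivots, so these vectors contribute $\sum_S\varphi(a_S)$.

Each elimination step subtracts from a remaining entry the product of two nonpositive entries divided by a positive pivot. Thus the remaining entries never increase. The entry joining a selected part $S'$ to a selected parent is at most $-1$, so eliminating $S'$ lowers the diagonal entry of that parent by at least $1/a_{S'}$. Such a parent and child always belong to the same list. Consequently, for every selected $S$,

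$$a_S+\sum_{S'\text{ a selected child of }S}\frac1{a_{S'}}\le d_S.\tag{17}$$

Call a selected part $S$ *exposed* if its parent is not selected and $d_S\ge3$. Apply (13) to the selected parts with a selected parent, and (14) to the exposed parts. The remaining selected parts have $a_S\le d_S=2$, so (15) applies to them. Summing and using (17), we obtain

$$\sum_ig_t(Q_i)\ge\theta j+\sum_{S\text{ selected}}(\mu-\eta d_S)-\frac\eta3\,\bigl|\{S:S\text{ exposed}\}\bigr|.\tag{18}$$

*The final count.* Add $\eta\sum_{S\in J}(d_S-2)$ to the right-hand side of (18). Distribute the result, except for $\theta j$, among the parts of $J$: each part receives its own terms, but the term $-\eta/3$ of an exposed part goes to its parent.

A selected part receives $\mu-2\eta=\theta$. An unselected part $S$ has at most $d_S$ children, so it receives at least $\eta(2d_S/3-2)$. There are three kinds of unselected parts.

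- A root receives a nonnegative amount. This is immediate if $d_S\ge3$. If $d_S=2$, the choice of the root shows that its component has no exposed part.
- A good nonroot part has $d_S\ge12$, and receives at least $6\eta>\theta$.
- A bad nonroot part receives at least $-2\eta/3\ge\theta-\mu$.

Using (16) and the bound on the number of bad parts, we get

$$\sum_ig_t(Q_i)+2\eta z_t(X^*)\ge\theta j+\theta(|N_t|-\nu_t-j)-\mu(\nu_t+2|B_t|).$$

Since $\theta+\mu=1$, Statement 3 follows. □

This establishes Lemma 3, and with it Theorem 1.

**Remark.** Equality holds in (13) at $a=2+\sqrt3$. This number is the limit of the pivots $a\mapsto4-1/a$ along a long path of parts of degree four, and the saving over the ratio 2 is its reciprocal, $2-\sqrt3$. We do not know whether the bound $\sqrt3$ is tight for the algorithm. The approximation threshold of Problem ROB.TREE remains undetermined between the bound of [13] and $\sqrt3$.
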